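\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\hb}{h_{\mathrm b}}
\newcommand{\ti}{\mathrm{ti}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Transfer of Differential Entropy Convergence Between Marginals is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let densities on $\Rd$ converge in total variation, with all marginal
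entropies finite, and suppose that the entropies of some listed
marginals converge. We show that, with $d$ part of the input, no
algorithm decides whether the entropy of another given marginal must
converge. The same holds if the listed marginals satisfy Godavarti's
Orlicz condition with any prescribed test function, and even if they
are indicator functions. The proof uses cancellation between tall and
flat spikes to encode any balanced information inequality with integer
coefficients, and then applies the recently proved undecidability of
information inequalities. When one kind of spike is excluded, by a
moment bound or by a bound on all marginal densities, we find all valid
implications. We also show that on the line no Vitali-type condition,
built from lower semicontinuous functionals, is necessary and
sufficient for entropy convergence.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, convergence, Orlicz condition, information
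inequalities, undecidability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Suppose that densities $f_n$ on $\Rd$ converge to $f$ in total
variation, and that we have verified entropy convergence for some of
their marginals. For which other marginals does it follow? Write $f_S$
for the marginal on the coordinates in $S$, and assume that all
marginal entropies are finite. We ask for which families $\A$ and sets
$B$ it is always true that
\begin{multline}\label{eq:rule}
 H(f_{n,S})\to H(f_S)\ \text{ for all } S\in\A\\
 \Longrightarrow\quad H(f_{n,B})\to H(f_B).
\end{multline}

Sufficient conditions for the convergence of one entropy were given by
Godavarti and Hero~\cite{GH}, Piera and Parada~\cite{PP}, and
Ghourchian, Gohari, and Amini~\cite{GGA}. Godavarti~\cite{G} derived
all of them from the Orlicz condition
\begin{equation}\label{eq:orlicz}
 \sup_n\int f_n\,\Psi(\abs{\log f_n})<\infty ,
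\end{equation}
with $\Psi$ superlinear. On bounded domains he proved that entropy
converges exactly when the integrands $f_n\abs{\log f_n}$ are uniformly
integrable. On $\R$ he showed that this fails, because a tall spike and
a flat spike of vanishing mass can cancel~\cite[Ex.~6]{G}, and he left
the characterization on unbounded domains open.

We show that this cancellation is a serious obstruction. On a cube,
\eqref{eq:rule} holds exactly when $B$ is contained in a member of
$\A$. On $\Rd$, pairs of cancelling spikes can store and add real
numbers, and \eqref{eq:rule} becomes undecidable. No choice of $\Psi$
in \eqref{eq:orlicz}, imposed on the marginals in $\A$, removes the
difficulty.

The closest work on implications like \eqref{eq:rule} is that of
Shirokov~\cite{Sh}, who turned inequalities for von Neumann entropies
into inequalities for their discontinuity jumps; see also~\cite{KSS}
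for countable alphabets. In those settings entropy is lower
semicontinuous, so its jumps have one sign. On the algorithmic side,
Li~\cite{Li} and K\"uhne and Yashfe~\cite{KY} proved that conditional
independence implication is undecidable. Yashfe~\cite{Y} did the same
for membership in the almost entropic cone, and the recent
preprint~\cite{U} for linear information inequalities.

We use the last two results as black boxes. Our preliminary lemmas
adapt known ideas: the passage from inequalities to jumps~\cite{Sh},
Chan's correspondence between discrete and continuous
inequalities~\cite{Chan}, quasi-uniform type classes~\cite{CY}, and
dilution by a rare event~\cite{ZY97}. The new step is the encoding in
Section~\ref{sec:undec}. Statement \eqref{eq:rule} has no coefficients
and never compares two different marginals, yet it can express every
balanced information inequality with integer coefficients.

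\subsection*{Contributions}

\begin{enumerate}
\item \textbf{The Orlicz condition on marginals}
(Section~\ref{sec:orlicz}): Although \eqref{eq:orlicz} is strictly
stronger than entropy convergence, the two properties obey the same
implications between marginals when $\Psi$ is left unspecified
(Theorem~\ref{thm:criterion}).

\item \textbf{Two decidable cases} (Section~\ref{sec:decidable}): We
find all true instances of \eqref{eq:rule} under a uniform moment
bound, and under a uniform bound on all marginal densities
(Theorem~\ref{thm:onesided}).

\item \textbf{Undecidability} (Section~\ref{sec:undec}): Our main
result reduces information inequalities to \eqref{eq:rule}
(Theorem~\ref{thm:main}). Hence the true instances, over all $d$,
cannot even be enumerated. This persists when the marginals in $\A$ are
required to be indicator functions (Corollary~\ref{cor:undec}).

\item \textbf{No Vitali-type criterion} (Section~\ref{sec:vitali}): For
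a single entropy on $\R$, no condition with the quantifier structure
and semicontinuity of uniform integrability is necessary and sufficient
(Theorem~\ref{thm:vitali}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $H(f)=-\int f\log f$, and $\hb$ is the binary
entropy function. Coordinates are indexed by a finite set, by default
$[d]=\{1,\dots,d\}$. We write $i$ for $\{i\}$ and $13$ for $\{1,3\}$.
All set functions vanish on $\emptyset$. We put
$\norm{v}_\A=\max_{S\in\A}\abs{v(S)}$, and $\norm{v}$ is the maximum
over all $S$.

A pdf $f$ is \emph{regular} if $f_S\log f_S\in L^1$ for every nonempty
$S$. We then write $\hv(f)$ for the set function $S\mapsto H(f_S)$. A
sequence $f_n\to f$ is \emph{admissible} if $f$ and all $f_n$ are
regular and $\norm{f_n-f}_1\to0$. For pdfs this mode of convergence is
the same as convergence in measure~\cite[Lem.~4]{G}, and it passes to
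marginals.

\begin{definition}[Rules]
A \emph{rule} $(\A,B)$ in dimension $d$ consists of a nonempty family
$\A$ of nonempty subsets of $[d]$ and a nonempty set $B\subset[d]$. It
is \emph{valid} if \eqref{eq:rule} holds for every admissible sequence
on $\Rd$.
\end{definition}

The \emph{Orlicz condition} is \eqref{eq:orlicz} for some convex
nondecreasing $\Psi$ with $\Psi(0)=0$ and $\Psi(t)/t\to\infty$. By the
de la Vall\'ee--Poussin theorem, it says that the variables
$\log f_n(X_n)$, $X_n\sim f_n$, are uniformly integrable. As
in~\cite{G}, UI\,\&\,T means uniformly integrable and tight with
respect to Lebesgue measure.

\subsection{Information inequalities}

Let $\Gamma_V^*$ be the set of functions $S\mapsto H(Y_S)$, where
$(Y_i)_{i\in V}$ takes finitely many values and $H$ is Shannon entropy.
Its closure $\overline{\Gamma}{}_V^*$, the \emph{almost entropic cone},
is a convex cone~\cite{ZY97}. A function $S\mapsto\sum_{i\in S}m_i$,
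with $m_i\in\R$ of either sign, is \emph{modular}. A linear form
$\ell(v)=\sum_S c_Sv(S)$ is \emph{valid} if $\ell\ge0$ on $\Gamma_V^*$,
and \emph{balanced} if it vanishes on modular functions.

Let $K_V$ be the closure of the set of sums $r+m$ with $r\in\Gamma^*_V$
and $m$ modular. It is a convex cone on which every valid balanced form
is nonnegative. In particular, its members are submodular:
\[
 v(S\cup T)+v(S\cap T)\le v(S)+v(T).
\]
These cones are preserved by restriction to fewer coordinates. They are
also preserved by \emph{conditioning} on a coordinate $i$, which takes
$v$ to $S\mapsto v(S\cup i)-v(i)$, because a vector of conditional
Shannon entropies is an average of entropy vectors.

\subsection{Known tools}

\begin{theorem}[{Godavarti~\cite[Lem.~5, Thm.~8 and its proof]{G}}]
\label{thm:G}
Let $f_n\to f$ in $L^1$, with $f\log f\in L^1$. The Orlicz condition
implies that $\{f_n\abs{\log f_n}\}$ is UI\,\&\,T, and this implies
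$H(f_n)\to H(f)$.
\end{theorem}

\begin{theorem}[\cite{U}]\label{thm:U}
No algorithm decides whether a linear form with integer coefficients is
valid.
\end{theorem}

For a set function on $V$, put
\[
 v^{\ti}(S)=v(S)-\sum_{i\in S}\bigl[v(V)-v(V\setminus i)\bigr].
\]
Chan~\cite[Thm.~1]{Chan} proved that $\ell$ is valid if and only if
$\sum_{S\ni i}c_S\ge0$ for every $i$ and the balanced form
$v\mapsto\ell(v^{\ti})$ is valid. Thus Theorem~\ref{thm:U} holds for
balanced forms. The next result is needed only for a second proof, in
Section~\ref{sec:second}.

\begin{theorem}[Mat\'u\v{s}--Csirmaz~\cite{MC}; Yashfe~\cite{Y}]
\label{thm:Y}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $v\in\overline{\Gamma}{}^*_V$, then
$v^{\ti}\in\overline{\Gamma}{}^*_V$.
\item[\textup{(ii)}] No algorithm decides, given $k$ and an
integer-valued set function $g$, whether
$g\in\overline{\Gamma}{}^*_{[k]}$.
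\end{enumerate}
\end{theorem}

Finally, if $0\le u\le Cg$, then writing $u=rg$ gives
\begin{equation}\label{eq:dom}
 u\abs{\log u}\le Cg\abs{\log g}+C'g,\qquad
 C'=\max_{0\le r\le C}r\abs{\log r}.
\end{equation}
The bound $u\le Cg$ passes to marginals. So a pdf dominated by a
multiple of a regular pdf $g$ is regular. If pdfs $u_n\le Cg$ converge
to $g$ in $L^1$, then $\hv(u_n)\to\hv(g)$ by dominated convergence
(cf.~\cite{PP}).

\subsection{Entropy jumps and spikes}

\begin{lemma}\label{lem:jump}
Let $f_n\to f$ be admissible and $\varepsilon_n=\norm{f_n-f}_1/2$.
There are regular pdfs $q_n$ with $\varepsilon_nq_n\le f_n$ such that
$v_n=\varepsilon_n\hv(q_n)$ lies in $K_{[d]}$ and
\[
 \hv(f_n)-\hv(f)-v_n\to0 .
\]
\end{lemma}

\begin{proof}
If $\varepsilon_n=0$, take $q_n=f$. Otherwise take
$q_n=(f_n-f)^+/\varepsilon_n$, which is regular by \eqref{eq:dom}. For
large $n$,
\[
 f_n=(1-\varepsilon_n)u_n+\varepsilon_nq_n,\qquad
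 u_n=\frac{\min(f_n,f)}{1-\varepsilon_n}\le2f .
\]
Since $u_n\to f$ in $L^1$, we have $\hv(u_n)\to\hv(f)$. Each coordinate
of $\hv(f_n)-(1-\varepsilon_n)\hv(u_n)-v_n$ is the mutual information
between a subvector and the label of the mixture, so it lies in
$[0,\hb(\varepsilon_n)]$. This proves the limit.

It remains to show $\hv(q)\in K_{[d]}$ for regular $q$. Applying
\eqref{eq:dom} to normalized restrictions of $q$ to large cubes, we may
assume that $q$ has bounded support. Let $X\sim q$ and
$Y_i=\lfloor2^jX_i\rfloor$, and let $q^j$ be obtained by averaging $q$
over dyadic cubes of side $2^{-j}$. Then
$H(q^j_S)=H(Y_S)-j\abs{S}\log2$, so $\hv(q^j)\in K_{[d]}$. Jensen's
inequality gives $H(q_S^j)\ge H(q_S)$. Also $q^j_S\to q_S$ a.e., the
supports stay bounded, and $t\log t\ge-1/e$. Fatou's lemma therefore
gives $\limsup_jH(q^j_S)\le H(q_S)$. Hence $\hv(q^j)\to\hv(q)$.
\end{proof}

A finite nonempty set $T\subset\mathbb{Z}_{\ge0}^V$ is
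\emph{quasi-uniform} if its uniform distribution projects to the
uniform distribution on each coordinate projection $T_S$. For such a
$T$ and real numbers $m_i$, we call
\begin{equation}\label{eq:profile}
 w(S)=\log\abs{T_S}+\sum_{i\in S}m_i
\end{equation}
a \emph{spike profile}. A sum of spike profiles is a spike profile:
take the product of the sets, and relabel the symbols in each
coordinate.

\begin{lemma}\label{lem:spike}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For each spike profile $w$ there is a pdf $q^w$ on
$[2,\infty)^V$ such that each $q^w_S$ is uniform on a finite union of
boxes of total volume $e^{w(S)}$.
\item[\textup{(ii)}] For $v\in K_V$ and $\eta>0$, there are arbitrarily
large integers $L$ and spike profiles $w$ with $\norm{w/L-v}\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i):} Let $Y$ be uniform on $T$, and let $U$ be independent and
uniform on $[0,1]^V$. Take the density of the vector with coordinates
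$2+e^{m_i}(Y_i+U_i)$.

\medskip\noindent
\textbf{(ii):} Approximate $v$ within $\eta/2$ by
$H(Y_S)+\sum_{i\in S}m_i$, where $Y$ has rational probabilities. For a
multiple $L$ of their common denominator, let $T$ be the set of
$L$-tuples whose empirical law is the law of $Y$. Permutations of the
$L$ positions preserve $T$, commute with projections, and act
transitively on each type class. So $T$ is quasi-uniform and $T_S$ is
the type class of $Y_S$. By Stirling's formula,
$L^{-1}\log\abs{T_S}\to H(Y_S)$. Use the weights $Lm_i$ in
\eqref{eq:profile}.
\end{proof}

For $L\ge2$ and a spike profile $w$ on $[d]$, define the regular pdf
\begin{equation}\label{eq:dilute}
 f^{w,L}=(1-1/L)\,\1_{[0,1]^d}+q^w/L .
\end{equation}
The two terms have disjoint supports in every marginal, so
\begin{equation}\label{eq:dilute-H}
\begin{aligned}
 H(f^{w,L}_S)&=\hb(1/L)+w(S)/L,\\
 \int f^{w,L}_S\abs{\log f^{w,L}_S}&\le\hb(1/L)+\abs{w(S)}/L .
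\end{aligned}
\end{equation}
The same spike can thus be tall in one marginal, where $w(S)<0$, and
flat in another, where $w(S)>0$.

\section{The Orlicz Condition on Marginals}\label{sec:orlicz}

\begin{theorem}[Criterion for validity]\label{thm:criterion}
For a rule $(\A,B)$ in dimension $d$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The rule is valid.
\item[\textup{(b)}] For admissible sequences, the Orlicz condition on
every marginal in $\A$ implies $H(f_{n,B})\to H(f_B)$.
\item[\textup{(c)}] For admissible sequences, the Orlicz condition on
every marginal in $\A$ implies the Orlicz condition on $\{f_{n,B}\}$.
\item[\textup{(d)}] There is $C$ with $\abs{v(B)}\le C\norm{v}_\A$ for
all $v\in K_{[d]}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jump} gives (d)$\Rightarrow$(a). Theorem~\ref{thm:G}
gives (a)$\Rightarrow$(b) and (c)$\Rightarrow$(b).

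\medskip\noindent
\textbf{(b)$\Rightarrow$(d):} If (d) fails, there are $v_n\in K_{[d]}$
with $\abs{v_n(B)}=1$ and $\norm{v_n}_\A\to0$. Choose $L_n\to\infty$
and spike profiles $w_n$ with $w_n/L_n-v_n\to0$, and put
$f_n=f^{w_n,L_n}$. This sequence is admissible, with limit
$\1_{[0,1]^d}$. For $S\in\A$, \eqref{eq:dilute-H} shows that
$\log f_{n,S}(X_{n,S})$ tends to zero in mean, so it is uniformly
integrable. But $\abs{H(f_{n,B})}\to1$, and (b) fails.

\medskip\noindent
\textbf{(a)$\Rightarrow$(c):} The idea is to destroy any cancellation
in $f_{n,B}$ by deleting spikes of one kind. Assume that the Orlicz
condition holds on $\A$ and fails on $B$. Along a subsequence there are
$c>0$ and $t_n\to\infty$ such that
\begin{equation}\label{eq:bad}
 \Bigl|\int_{E_n}f_{n,B}\log f_{n,B}\Bigr|\ge c,
\end{equation}
where $E_n$ is either $\{f_{n,B}>e^{t_n}\}$ or $\{f_{n,B}<e^{-t_n}\}$.

The mass $p_n=\int_{E_n}f_{n,B}$ tends to zero. In the first case this
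follows from $L^1$ convergence, since $E_n$ has volume at most
$e^{-t_n}$. In the second,
$p_n\le\norm{f_n-f}_1+\int\min(f_B,e^{-t_n})$.

For large $n$ let $f_n'=f_n\1_{\{x_B\notin E_n\}}/(1-p_n)\le2f_n$. Then
$f_n'\to f$ is admissible. For $S\in\A$, \eqref{eq:dom} bounds
$f'_{n,S}\abs{\log f'_{n,S}}$ by the UI\,\&\,T family
$2f_{n,S}\abs{\log f_{n,S}}+C'f_{n,S}$. So the entropies on $\A$
converge for both $f_n$ and $f_n'$. By (a), both $H(f_{n,B})$ and
$H(f'_{n,B})$ tend to $H(f_B)$. The integral in \eqref{eq:bad} equals
\[
 (1-p_n)\bigl[H(f'_{n,B})-\log(1-p_n)\bigr]-H(f_{n,B}),
\]
which tends to zero. This is a contradiction.
\end{proof}

\begin{example}\label{ex:small}
The rule $(\{12\},1)$ is invalid, as the modular function with $m_1=1$,
$m_2=-1$ shows. The rule $(\{12,13,23,123\},1)$ is valid. Indeed,
$v(1)\le v(12)+v(13)-v(123)\le3\norm{v}_\A$. The same bound holds for
$v(2)$, and so $v(1)\ge v(12)-v(2)\ge-4\norm{v}_\A$.
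\end{example}

\section{Two Decidable Cases}\label{sec:decidable}

The first sufficient condition of Godavarti and Hero has two parts: a
moment bound, which excludes flat spikes, and a density bound, which
excludes tall ones. Either part, imposed on all marginals, makes the
rules easy to describe. Table~\ref{tab:rules} compares these cases with
the general one.

\begin{table}[ht]
\centering
\caption{When entropy convergence follows for the marginal $B$ of an
admissible sequence.}\label{tab:rules}
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Hypothesis & Answer & Reference\\
\midrule
\multicolumn{3}{@{}l}{\emph{Entropy convergence on $\A$, together with}}\\[2pt]
a moment bound & $B\subset S$, some $S\in\A$ & Thm.~\ref{thm:onesided}\\
all marginals bounded & $B$ in the lattice of $\A$ & Thm.~\ref{thm:onesided}\\
nothing else & undecidable & Cor.~\ref{cor:undec}\\
\midrule
\multicolumn{3}{@{}l}{\emph{Each marginal in $\A$ satisfies}}\\[2pt]
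density and moment bounds & $B\subset S$, some $S\in\A$ & Cor.~\ref{cor:classical}\\
a density ratio bound & $B\subset S$, some $S\in\A$ & Cor.~\ref{cor:classical}\\
\eqref{eq:orlicz} for a prescribed $\Psi$ & undecidable & Cor.~\ref{cor:undec}\\
$f_{n,S}\in\{0,1\}$ & undecidable & Cor.~\ref{cor:undec}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Spikes of one kind]\label{thm:onesided}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Fix $\beta>0$. Implication \eqref{eq:rule} holds
for all admissible sequences with $\sup_n\int\abs{x}^\beta f_n<\infty$
if and only if $B$ is contained in a member of $\A$. The same is true
for admissible sequences on $[0,1]^d$.
\item[\textup{(ii)}] It holds for all admissible sequences with
$\sup_{n,S}\norm{f_{n,S}}_\infty<\infty$ if and only if $B$ can be
formed from members of $\A$ by unions and intersections.
\end{enumerate}
\end{theorem}

\begin{proof}
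Take $q_n$ and $v_n$ from Lemma~\ref{lem:jump}. We may ignore indices
with $\varepsilon_n=0$.

\medskip\noindent
\textbf{(i):} The $\beta$-moment of $q_n$ is $O(1/\varepsilon_n)$.
Nonnegativity of relative entropy with respect to the pdf proportional
to $\exp(-\varepsilon_n\abs{x}^\beta)$ gives
$H(q_{n,i})\le\beta^{-1}\log(1/\varepsilon_n)+O(1)$. Hence
$v_n(i)\le o(1)$ for each $i$. For $B\subset S$, subadditivity gives
\[
 v_n(S)-o(1)\le v_n(B)\le o(1),
\]
which proves sufficiency.

For necessity, take bounded pdfs $g_n$ on $[0,1]$ with $g_n\to1$ in
$L^1$ and $H(g_n)\to-1$, as in~\cite[Thm.~15]{G}. On $[0,1]^d$ put
\begin{equation}\label{eq:parity}
 f_n(x)=g_n\Bigl(\sum_{i\in B}x_i \bmod 1\Bigr).
\end{equation}
Every marginal that omits a coordinate of $B$ is uniform, whereas
$H(f_{n,B})=H(g_n)\to-1$.

\medskip\noindent
\textbf{(ii):} Here $q_{n,S}\le C/\varepsilon_n$, so
$v_n(S)\ge-\varepsilon_n\log(C/\varepsilon_n)$ for every $S$, and this
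lower bound tends to zero. By submodularity, the sets with $v_n(S)\to0$
are closed under unions and intersections.

Conversely, suppose that $B$ cannot be formed in this way. If some
$i\in B$ lies in no member of $\A$, put $w(S)=\1_{\{i\in S\}}\log2$.
Otherwise, for $i\in B$ let $S_i$ be the intersection of the members
containing $i$. Since $B\ne\bigcup_{i\in B}S_i$, there are $i\in B$ and
$j\in S_i\setminus B$. Put $w(S)=\1_{\{i\in S,\,j\notin S\}}\log2$.
This is the spike profile of one fair bit shared by $i$ and $j$, with
$m_j=-\log 2$. In both cases $w\ge0$, $w=0$ on $\A$, and $w(B)=\log2$.
All marginals of $f^{nw,n}$ are bounded by $1$, and by
\eqref{eq:dilute-H} this sequence violates \eqref{eq:rule}.
\end{proof}

\begin{corollary}\label{cor:classical}
Consider admissible sequences in which every marginal in $\A$ has
uniformly bounded density and $\beta$-moment, or in which every such
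marginal satisfies $f_{n,S}\le Cf_S$. In either class, convergence of
$H(f_{n,B})$ to $H(f_B)$ is guaranteed if and only if $B$ is contained
in a member of $\A$.
\end{corollary}

\begin{proof}
Let $B\subset S\in\A$. In the first class $H(f_{n,S})\to H(f_S)$
by~\cite[Cor.~11]{G}, and Theorem~\ref{thm:onesided}(i) applies to
$\{f_{n,S}\}$. In the second, use \eqref{eq:dom}. If there is no such
$S$, the sequence \eqref{eq:parity} belongs to both classes.
\end{proof}

\section{The General Problem is Undecidable}\label{sec:undec}

\subsection{Arithmetic by cancellation}

Let $v$ be submodular on a set $N$, partitioned into $J$ blocks $P$.
Suppose that $\abs{v(N)}\le\eta$ and that $\abs{v(P)}\le\eta$ for each
block. Then, for every $S\subset N$,
\begin{equation}\label{eq:blocks}
 0\le\sum_Pv(S\cap P)-v(S)\le(J+1)\eta .
\end{equation}
Indeed, adding $i\in P\setminus S$ to $S$ changes the middle expression
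by
\[
 \bigl[v((S\cap P)\cup i)-v(S\cap P)\bigr]
 -\bigl[v(S\cup i)-v(S)\bigr]\ge0 .
\]
So that expression lies between its values at $\emptyset$ and at $N$.

Now take a block of two coordinates, one stretched and the other
compressed by the same factor. The block has no entropy jump, while the
jump of its first coordinate is an arbitrary real number. By
\eqref{eq:blocks}, numbers stored in different blocks add.

\begin{lemma}[Encoding linear forms]\label{lem:encode}
Given nonzero integer linear forms $\ell_0,\dots,\ell_p$ on the set
functions on $V$, one can compute a set $N\supset V$, a family $\A_0$
of nonempty subsets with $N\in\A_0$, and nonempty sets
$B_0,\dots,B_p\subset N$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] There is $c$ such that, for every submodular $v$ on
$N$ with restriction $u$ to $V$, and for every $j$,
\[
 \abs{v(B_j)-\ell_j(u)}\le c\norm{v}_{\A_0}.
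\]
\item[\textup{(ii)}] Every set function $u$ on $V$ has an extension $v$
that vanishes on $\A_0$ and satisfies $v(B_j)=\ell_j(u)$ for all $j$.
If $u\in K_V$ then $v\in K_N$, and if $u$ is a spike profile then so is
$v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeating terms as needed, write
\[
 \ell_j(u)=\sum_{t\in I_j^+}u(S_t)-\sum_{t\in I_j^-}u(S_t),
\]
with all index sets $I_j^\pm$ disjoint. For every index $t$ introduce a
new coordinate $a_t$, and for $t\in\bigcup_jI_j^+$ another one, $b_t$.
Call these coordinates \emph{registers}. Give each register $r$ a new
partner $\bar r$, and add one more coordinate $z$. The set $N$ is the
disjoint union of the blocks $V\cup z$ and $\{r,\bar r\}$.

Let $\A_0$ consist of $N$, the blocks, the sets $S_t\cup a_t$, and the
pairs $\{a_t,b_t\}$. Put
\[
 B_j=\{b_t:t\in I_j^+\}\cup\{a_t:t\in I_j^-\}.
\]

\noindent
\textbf{(i):} Let $\eta=\norm{v}_{\A_0}$. Applying \eqref{eq:blocks} to
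$S_t\cup a_t$ gives $v(a_t)=-u(S_t)+O(\eta)$. Applying it to
$\{a_t,b_t\}$ then gives $v(b_t)=u(S_t)+O(\eta)$. The registers in
$B_j$ lie in distinct blocks, so a third application gives
$v(B_j)=\ell_j(u)+O(\eta)$. The constants depend only on the forms.

\medskip\noindent
\textbf{(ii):} Take $v(S)=u(S\cap V)+\sum_{i\in S\setminus V}m_i$,
where
\begin{align*}
 m_{a_t}&=-u(S_t), & m_{b_t}&=u(S_t),\\
 m_{\bar r}&=-m_r, & m_z&=-u(V).
\end{align*}
The required values follow by substitution. Adjoining constant
variables and adding a modular function preserves both membership in
the cone and the form \eqref{eq:profile}.
\end{proof}

\subsection{The reduction}

\begin{theorem}[Inequalities as convergence rules]\label{thm:main}
There is an algorithm that converts a balanced integer linear form
$\ell$ into a rule $(\A,B)$, with the full coordinate set in $\A$, such
that:
\begin{enumerate}
\item[\textup{(i)}] If $\ell$ is valid, then the rule is valid.
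\item[\textup{(ii)}] If $\ell$ is not valid, there are $s>0$ and an
admissible sequence, converging a.e.\ to the uniform pdf $f$ on the
unit cube, such that $f_{n,S}$ is an indicator function for every
$S\in\A$, while
\[
 H(f_{n,B})=H(f_B)+s\qquad\text{for all }n\ge2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We turn the inequality into an equation by adding a nonnegative slack,
and ask whether the slack must vanish. Let $\ell$ act on set functions
on $[k]$. Put $V=[k]\cup\{y,y'\}$, with two new coordinates, and
\[
 \ell_0(u)=u(y)+u(y')-u(\{y,y'\}),\qquad \ell_1=\ell+\ell_0 .
\]
Lemma~\ref{lem:encode} gives $N$, $\A_0$, $B_0$, and $B_1$. Adjoin a
last coordinate $0$, which will switch the spike on and off, and set
\begin{align*}
 \A&=\{\{0\}\}\cup\bigl\{S\cup0: S\in\A_0\cup\{B_1\}\bigr\},\\
 B&=B_0\cup0 .
\end{align*}

\noindent
\textbf{(i):} Let $v\in K_{N\cup0}$ and $\eta=\norm{v}_\A$. The
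conditioned function $v'(S)=v(S\cup0)-v(0)$ lies in $K_N$, and
$\abs{v'}\le2\eta$ on $\A_0\cup\{B_1\}$. Its restriction $u$ lies in
$K_V$, so $\ell(u)\ge0$ and $\ell_0(u)\ge0$. By
Lemma~\ref{lem:encode}(i),
\[
 0\le\ell_0(u)\le\ell_1(u)\le(2+2c)\eta .
\]
The same lemma gives $\abs{v'(B_0)}\le(2+4c)\eta$. Thus
$\abs{v(B)}\le(3+4c)\eta$, and the rule is valid by
Theorem~\ref{thm:criterion}.

\medskip\noindent
\textbf{(ii):} By Lemma~\ref{lem:spike}(ii), $\ell$ is negative at some
spike profile. Since $\ell$ is balanced, we may drop the modular part.
We obtain a quasi-uniform set $T$ with
\begin{equation}\label{eq:witness}
 \sum_Sc_S\log\abs{T_S}<0 .
\end{equation}
The $c_S$ are integers, so this sum equals $-s$, where $s=\log(a/b)$
for some integers $a>b\ge1$. On the coordinates $y,y'$ consider
\[
 T'=\bigl\{(i,j)\in\{0,\dots,a-1\}^2:\ (i+j)\bmod a<b\bigr\}.
\]
This set has $ab$ elements, and both marginals are uniform on $a$
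points. So $T\times T'$ defines a spike profile $u$ on $V$ with
$\ell_0(u)=s$ and $\ell_1(u)=0$. By Lemma~\ref{lem:encode}(ii), $u$
extends to a spike profile $v$ on $N$ that vanishes on
$\A_0\cup\{B_1\}$ and has $v(B_0)=s$.

For $x_0\in\R$, $x\in\R^N$, and $n\ge2$, define
\begin{equation}\label{eq:counter}
 f_n(x_0,x)=\begin{cases}
 q^{nv}(x), & 0\le x_0\le1/n,\\
 \1_{[0,1]^N}(x), & 1/n<x_0\le1,\\
 0, & \text{otherwise}.
 \end{cases}
\end{equation}
These are bounded pdfs with bounded support, hence regular. They
converge to $f$ in $L^1$, and pointwise wherever $x_0\ne0$. The
marginal on $0$ is $\1_{[0,1]}$. For nonempty $S\subset N$, the
marginal on $S\cup0$ equals $1$ on $(1/n,1]\times[0,1]^S$. It equals
$e^{-nv(S)}$ on a disjoint set of probability $1/n$, and it vanishes
elsewhere. Its entropy is therefore exactly $v(S)$, and it is an
indicator function when $v(S)=0$. Since $H(f_B)=0$, this proves~(ii).
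\end{proof}

Call a hypothesis $\mathsf P$ on $L^1$-convergent sequences of pdfs,
with finite entropies, \emph{intermediate} if it implies entropy
convergence and holds whenever all terms are indicator functions.
Examples are entropy convergence itself, UI\,\&\,T of the entropy
integrands, the Orlicz condition, and being a sequence of indicator
functions. So is \eqref{eq:orlicz} for any one prescribed test function
$\Psi$, including the choice $t^\alpha$, $\alpha>1$, of Godavarti and
Hero. A rule is \emph{$\mathsf P$-valid} if $H(f_{n,B})\to H(f_B)$ for
every admissible sequence whose marginals in $\A$ satisfy $\mathsf P$.

\begin{corollary}[Undecidability]\label{cor:undec}
For every intermediate hypothesis $\mathsf P$, the set of
$\mathsf P$-valid rules, taken over all dimensions, is not recursively
enumerable. In particular, it is undecidable.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, a balanced integer form is valid exactly
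when its rule is $\mathsf P$-valid. An enumeration of the
$\mathsf P$-valid rules would thus enumerate the valid balanced forms.
The invalid ones can be enumerated by searching for a quasi-uniform $T$
satisfying \eqref{eq:witness}, which is a comparison of two integers.
Together these would decide validity, contrary to Theorem~\ref{thm:U}.
\end{proof}

The sequence \eqref{eq:counter} has the same scaling as the
counterexample to the Godavarti--Hero conjecture
in~\cite[Thm.~15]{G}. In each of its marginals, the log-density is
$O(n)$ with probability $1/n$, and at most $\log2$ in absolute value
otherwise. Hence $\sup_n\int f_{n,S}\abs{\log f_{n,S}}^{\alpha_n}$ is
finite for $\alpha_n=1+1/\log n$. So Corollary~\ref{cor:undec} remains
true if this moving-exponent bound is also imposed on \emph{every}
marginal.

\subsection{A second proof of undecidability}\label{sec:second}

For entropy convergence, UI\,\&\,T, and the Orlicz condition with
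unspecified $\Psi$, undecidability also follows from
Theorem~\ref{thm:Y}, independently of~\cite{U}. By
Theorems~\ref{thm:G} and~\ref{thm:criterion}, these three hypotheses
give the same rules. By Theorem~\ref{thm:criterion} and
Lemma~\ref{lem:encode}, the rule $(\A_0\cup\{B_1,\dots,B_p\},B_0)$ is
valid if and only if, for some $C$,
\begin{equation}\label{eq:relax}
 \abs{\ell_0(u)}\le C\max_{j\ge1}\abs{\ell_j(u)}
 \quad\text{for all }u\in K_V ,
\end{equation}
where an empty maximum is zero. This is an approximate implication of
the kind studied in~\cite{KS,KY}.

Let $g$ be an integer set function on $[k]$. We may assume $g([k])>0$,
since otherwise $g$ is almost entropic only if $g=0$. Put $V=[k+1]$,
and let $\rho u$ be the restriction of $u^{\ti}$ to $[k]$. The linear
map $\rho$ vanishes on modular functions. By Theorem~\ref{thm:Y}(i) it
therefore maps $K_V$ into $\overline{\Gamma}{}^*_{[k]}$.

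This map is onto. Given $r\in\overline{\Gamma}{}^*_{[k]}$, extend it by
$u(S)=r([k])$ whenever $k+1\in S$. This corresponds to adjoining the
variable $(Y_1,\dots,Y_k)$, so $u$ is almost entropic, and $u^{\ti}=u$.

Take $\ell_0(u)=(\rho u)([k])$. Let $\ell_1,\dots,\ell_p$ be the
nonzero forms among
\[
 g([k])\,(\rho u)(S)-g(S)\,\ell_0(u),\qquad S\subset[k].
\]
If $g$ is almost entropic, any $u\in K_V$ with $\rho u=g$ violates
\eqref{eq:relax}. If it is not, then $g/g([k])$ is at some distance
$\delta>0$ from $\overline{\Gamma}{}^*_{[k]}$. By homogeneity,
$\max_{j\ge1}\abs{\ell_j(u)}\ge\delta\,g([k])\,\ell_0(u)\ge0$ on $K_V$,
so \eqref{eq:relax} holds. Deciding validity of rules would thus
contradict Theorem~\ref{thm:Y}(ii).

\subsection{A small rule beyond submodularity}

\begin{example}\label{ex:ZY}
In dimension $7$, let $\A$ consist of $1234$, $567$, $1234567$, $16$,
$1256$, and the sets $S\cup5$ with
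\begin{equation}\label{eq:eleven}
 S\in\{1,2,3,4,13,14,23,24,34,134,234\}.
\end{equation}
The rule $(\A,5)$ is valid. To see this, let $v\in K_{[7]}$, put
$t=-v(5)$, and compute up to errors $O(\norm{v}_\A)$, using
\eqref{eq:blocks} with the blocks $1234$ and $567$. We get $v(S)=t$ for
the sets in \eqref{eq:eleven}, then $v(6)=-t$, and then
$v(12)=-v(56)\ge2t$. From $v(13)\le v(1)+v(3)$ we get $t\ge0$. The
Zhang--Yeung inequality~\cite{ZY98} is balanced, and reads
\begin{multline*}
 3[v(13)+v(14)+v(34)]+v(23)+v(24)\ge v(1)\\
 +2v(3)+2v(4)+v(12)+4v(134)+v(234).
\end{multline*}
It gives $11t\ge12t$. So $t=O(\norm{v}_\A)$, as required.

Submodularity alone does not prove this rule. On $1234$, let $r$ equal
$2$ on singletons, $3$ on pairs other than $12$, and $4$ on the
remaining nonempty sets. Add to $r(S\cap1234)$ the modular function
with $m_1=\dots=m_6=-1$ and $m_7=2$. The result is submodular, vanishes
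on $\A$, and equals $-1$ at $5$.
\end{example}

\section{There is No Vitali-Type Criterion}\label{sec:vitali}

Cancellation also limits the possible criteria for a single entropy.
Let $\mathcal D$ be the set of pdfs $g$ on $\R$ with $g\log g\in L^1$,
equipped with the $L^1$ metric.

\begin{definition}[Vitali-type conditions]
A condition on sequences in $\mathcal D$ is of \emph{Vitali type} if it
has the following form: for every integer $k\ge1$ there is an integer
$M\ge1$ such that
\[
 \Phi_{k,M,n}(f_n)\le1/k\quad\text{for all large }n .
\]
Here the $\Phi_{k,M,n}:\mathcal D\to[0,\infty]$ are arbitrary lower
semicontinuous functionals, which may depend on the limit $f$.
\end{definition}

UI\,\&\,T of the entropy integrands has this form, with
\[
 \Phi_{k,M,n}(g)=\int g\abs{\log g}
 \bigl(\1_{\{g\abs{\log g}>M\}}+\1_{\{\abs{x}>M\}}\bigr).
\]
So does the Orlicz condition, with $\int g\,(\abs{\log g}-M)^+$. Both
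functionals are lower semicontinuous by Fatou's lemma. Thus the
characterization on bounded domains in~\cite[Thm.~7]{G} is of Vitali
type.

\begin{theorem}\label{thm:vitali}
Among sequences in $\mathcal D$ that converge to $f=\1_{[0,1]}$, no
Vitali-type condition is both necessary and sufficient for
$H(f_n)\to H(f)$.
\end{theorem}

\begin{proof}
We vary~\cite[Ex.~6]{G} by giving its two spikes separate scales. For
$m\ge n\ge3$, let
\[
 u_{n,m}(x)=\begin{cases}
 e^{m}, & -e^{-m}/m\le x<0,\\
 1-1/n-1/m, & 0\le x\le1,\\
 e^{-n}, & 2\le x\le2+e^n/n,\\
 0, & \text{otherwise}.
 \end{cases}
\]
The spikes contribute $-1$ and $+1$ to the entropy. So for any choice
of $m_n\ge n$, we have $u_{n,m_n}\to f$ and $H(u_{n,m_n})\to0=H(f)$.
Let $u_n$ be the $L^1$ limit of $u_{n,m}$ as $m\to\infty$. It has only
the flat spike, so $u_n\to f$ and $H(u_n)\to1$.

Suppose that a Vitali-type condition is sufficient. Then $\{u_n\}$
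violates it. So there is $k$ such that, for every $M$, we have
$\Phi_{k,M,n}(u_n)>1/k$ for infinitely many $n$. By lower
semicontinuity, choose $m_n\ge n$ so large that, for all $M\le n$,
\[
 \Phi_{k,M,n}(u_n)>1/k\ \Longrightarrow\
 \Phi_{k,M,n}(u_{n,m_n})>1/k .
\]
Then $\{u_{n,m_n}\}$ also violates the condition, although its
entropies converge. The condition is therefore not necessary.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The bounded-domain theory of~\cite{G} meets two obstructions on
unbounded domains. A single entropy admits no exact criterion of Vitali
type (Theorem~\ref{thm:vitali}). For several marginals, no algorithm
working in all dimensions determines which entropies are forced to
converge, whichever Orlicz function is imposed on the given marginals
(Corollary~\ref{cor:undec}). Both obstructions come from cancellation
between tall and flat spikes, and the rules become elementary when
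either kind is excluded (Theorem~\ref{thm:onesided}).

Our results concern total variation convergence with finite marginal
entropies. They do not rule out criteria of other logical forms for a
single entropy. Each dimension has only finitely many rules, and we do
not know the first dimension in which submodularity fails to prove all
the valid ones. By Example~\ref{ex:ZY} it is at most seven.

\end{document}
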